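# GFAR: A Gap-Free Adaptive Ranking Algorithm with Optimal Cost for Privacy-Preserving Multi-Armed-Bandit Crowdsourcing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the worst-case cost of sorting $K$ arms into ordered classes of quality range at most $\alpha$ from noisy, private scores. Known bounds for such rankings diverge when an arm approaches a class boundary. We show that the divergence disappears once the algorithm may place the boundaries. On every instance, ties included, our $\epsilon$-differentially private algorithm GFAR returns with probability $1-\delta$ a ranking with no inverted pair and no class wider than $\alpha$. Its expected cost is $O(K^2\ln(1/\delta)/\alpha^2+K\ln K\ln(K/\delta)/(\alpha\epsilon))$, and we prove a matching lower bound. We also find the optimal leading constants of $\ln(1/\delta)$ in the two terms, which are $1-\frac{\pi}{\sqrt2}\cot\frac{\pi}{\sqrt2}$ and $2$. Finally, we determine the optimal cost at every error tolerance, and show that the optimal cost with $r$ rounds of interaction is $K^{2+1/(2^r-1)}/\alpha^2$ up to logarithmic factors.**

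***Index Terms*—Adaptive ranking, multi-armed bandits, crowdsourcing, differential privacy, minimax sample complexity**

## I. Introduction

Crowdsourcing platforms turn the scores of paid workers into tier lists of restaurants, courses or films. A tier list is preferred to a full ranking because nearly equal items are expensive to separate and need not be separated. Two things are expected of it: items in a higher tier are better, and items in the same tier are close.

Chen et al. [1] formulated this task as a *Multi-Armed Bandit* (MAB) problem with $K$ arms, granularity $\alpha$ and privacy budget $\epsilon$, and asked for the least sampling cost. Their algorithm PPAR puts each class boundary exactly $\alpha$ below the best unranked arm. Its stated cost $O(K\ln K)$ hides a factor $1/\Delta_{\min}^2$, which is unbounded because an arm can be arbitrarily close to a boundary. The same happens when boundaries are prescribed by rank [2], [3] or by value [4]. The near ties that coarse ranking was meant to avoid thus return at the boundaries.

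In this work the algorithm places the boundaries itself, and we assume nothing about the gaps. One could estimate every arm to accuracy of order $\alpha/K$ and cut in empty intervals, at cost $O(K^3\ln(K/\delta)/\alpha^2)$ without privacy. We know of no better gap-free bound in earlier work. We propose the *Gap-Free Adaptive Ranking* (GFAR) algorithm and determine the minimax cost $T^*$. Our contributions are as follows.

- **Optimal cost (Theorems 5.1 and 6.1).** Let errors of size $\gamma\in[0,\alpha]$ be tolerated, and put $m=\min\{K,\alpha/\gamma\}$. Then $T^*=\Theta(\Psi(\delta))$ with absolute constants, where
$$\Psi(\delta)=\frac{Km}{\alpha^2}\ln\frac{K}{m\delta}+\frac{K}{\alpha\epsilon}\ln(2m)\ln\frac K\delta. \tag{1}$$
Exact ranking is the case $\gamma=0$, $m=K$. For $\gamma\ge\alpha/K$, the sampling term scales as $K/(\alpha\gamma)$, whereas estimating all arms to accuracy $\gamma$ scales as $K/\gamma^2$.

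- **Optimal constants (Theorems 5.2 and 6.2).** For exact ranking, let
$$A=\Big(c^*\frac{K^2}{\alpha^2}+\frac{2K\ln K}{\alpha\epsilon}\Big)\ln\frac1\delta,\qquad c^*=\sum_{n\ge1}\frac1{n^2-\frac12}=1-\frac\pi{\sqrt2}\cot\frac\pi{\sqrt2}\approx2.691. \tag{2}$$
For every $\eta>0$ we have $|T^*-A|\le\eta A+O_\eta(K\ln^2K/(\alpha\epsilon))$ once $K$, $1/\alpha$ and $1/\delta$ each exceed a constant depending only on $\eta$. Hence $T^*\sim A$ if $\epsilon\ge\alpha/\sqrt K$, and also if $\ln(1/\delta)/\ln K\to\infty$.

- **The value of adaptivity (Theorem 7.1).** With $r$ rounds of interaction, the exponent of $K$ for exact ranking is $2+1/(2^r-1)$. Non-adaptive sampling therefore has cubic cost, and nearly quadratic cost takes $(1+o(1))\log_2\log_2K$ rounds.

The freedom to place boundaries is necessary. The boundary rule of [1] has infinite worst-case cost, and it still costs $\Omega(K^3)$ if the algorithm may tune $\alpha$ (Proposition 6.1).

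Sec. II reviews related work, and Sec. III defines the problem. Sec. IV presents the algorithm, which is analyzed in Sec. V. Sec. VI proves the lower bounds, Sec. VII treats rounds of interaction, and Sec. VIII concludes.

## II. Related Work

Coarse ranking with prescribed class sizes was studied by Katariya et al. [2], and in batches by Karpov and Zhang [3]. Thresholding bandits [4] prescribe the value of a boundary. The problem of finding all nearly optimal arms [5] corresponds to the first class of PPAR. The MaxGap bandit [6] lets the data choose a boundary, but it must identify the largest gap, which has unbounded cost when two gaps nearly tie. Degenne and Koolen [7] treated general problems with several correct answers. Their result concerns a fixed instance as $\delta\to0$ without privacy, and does not give the worst-case dependence on $K$.

For private bandits, Sajed and Sheffet [8] combined successive elimination with Laplace noise on disjoint batches, and our estimation routine follows them. Jourdan and Azize [9] determined the asymptotic cost of private best arm identification within a constant factor. Our privacy lower bounds adapt the coupling method of Karwa and Vadhan [10] and the packing method of Hardt and Talwar [11].

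Shifted grids go back to Hochbaum and Maass [12]. Random thresholds are standard in replicable learning [13], where testing many coins also has quadratic cost [14]. There the aim is agreement between runs, and coins near a threshold may be misclassified. Hardin, Kendall and Saff [15] proved that equally spaced points on a circle maximize the minimum of every convex decreasing potential. Our Lemma 5.2 is a measure version of that theorem, proved with the sliding-paraboloid technique from elliptic equations (see [16]). We also borrow the explore-then-verify scheme of [17], and our round schedule is analogous to that of batched bandits [18].

## III. System Model and Problem

### A. System Overview

We use the architecture of [1]. A platform assigns one item to each arriving worker and pays one unit for the score. An aggregation program averages batches of scores and perturbs the averages. The untrusted platform sees only the perturbed averages, from which it chooses further assignments and the final ranking.

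### B. Model

Arm $i\in\{1,\dots,K\}$ has a sequence $\sigma_i$ of i.i.d. rewards in $[0,1]$ with unknown mean $\beta_i$. The sequences are independent, and the $n$-th pull of arm $i$ reveals the $n$-th entry of $\sigma_i$. Each entry belongs to a different worker. Arm $i$ is pulled $N_i$ times, and the cost is $N=\sum_iN_i$.

Throughout, $K\ge2$, $0<\alpha\le1/24$, $0\le\gamma\le\alpha$, $0<\delta\le1/100$ and $0<\epsilon\le\infty$.

### C. Gap-Free Adaptive Ranking Problem

*Definition 3.1 (Valid Ranking):* A ranking is an ordered partition of the arms into classes, best class first. A pair $(i,j)$ is *violated* if

(a) $i$ and $j$ are in the same class and $\beta_j-\beta_i>\alpha+\gamma$; or

(b) $i$ is in an earlier class than $j$ and $\beta_j-\beta_i>\gamma$.

A ranking is *valid* if no pair is violated. An algorithm is *$\delta$-correct* if on every instance it stops almost surely and its output is valid with probability at least $1-\delta$.

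*Definition 3.2 (Differential Privacy):* An algorithm is *output-private* if $\mathbb P(O\mid\sigma)\le e^\epsilon\,\mathbb P(O\mid\sigma')$ for every set $O$ of rankings and all reward arrays $\sigma,\sigma'$ that differ in one entry. It is *fully private* if the same holds for the platform's whole transcript: the pulled arms, the perturbed averages, the stopping time and the output.

Output privacy is the notion used in [1]. Let $T^*$ be the infimum of $\sup\mathbb E N$ over $\delta$-correct output-private algorithms, the supremum being over all instances. Our lower bounds allow any number of classes and assume only output privacy. Our algorithms are fully private, and GFAR outputs at most $\lceil1/\alpha\rceil+1$ classes.

**TABLE I: Frequent Notations**

| Notation | Description |
|---|---|
| $\alpha,\gamma$ | Granularity and tolerance |
| $\delta,\epsilon$ | Error probability and privacy budget |
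| $m$ | $\min\{K,\alpha/\gamma\}$, equal to $K$ when $\gamma=0$ |
| $t$ | Shift of the grid $t+\alpha\mathbb Z$ |
| $\beta_i,\tilde\beta_i$ | Quality of arm $i$ and its latest estimate |
| $d_i,\tilde d_i$ | Distances of $\beta_i$ and $\tilde\beta_i$ from the grid |

## IV. Algorithm

GFAR tries to use the cells $[t+k\alpha,t+(k+1)\alpha)$ of a randomly shifted grid as its classes. Each attempt has three steps.

- **Grid Selection:** A shift $t$ is drawn uniformly from $[0,\alpha)$.
- **Arm Location:** Arms that appear close to the grid are estimated with increasing accuracy.
- **Crowding Check:** The attempt is abandoned if too many arms remain close to the grid.

Rewards are accessed only through $\mathrm{Est}(i,n)$, which returns the average of $n$ fresh rewards of arm $i$ plus Laplace noise of scale $1/(\epsilon n)$.

Let $J$ be the integer with $8m<2^J\le16m$. Given $\xi,\rho\in(0,1/2]$, define
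$$w_j=\frac{\alpha}{2^j},\quad k_j=\frac{16K}{2^j},\quad\lambda_j=\ln\frac{3k_j2^{J+1-j}}{\rho},\quad n_j=\Big\lceil\frac{2\lambda_j}{(\xi w_j)^2}+\frac{2\lambda_j}{\epsilon\xi w_j}\Big\rceil .$$

**Algorithm 1: Locate$(t,\xi,\rho)$**

1. Let $S_0$ contain all arms.
2. For $j=0,\dots,J$:
   - for each $i\in S_j$, set $\tilde\beta_i\leftarrow\mathrm{Est}(i,n_j)$, clipped to $[0,1]$;
   - set $S_{j+1}\leftarrow\{i\in S_j:\tilde d_i\le w_{j+1}\}$;
   - if $|S_{j+1}|>k_{j+1}$, abort.
3. Return the *cell ranking*, which groups the arms by the cell containing $\tilde\beta_i$, highest cell first.

**Algorithm 2: GFAR**

1. Draw $t$ and run Locate$(t,1/2,\delta/3)$.
2. If it aborts, start again. Otherwise output the cell ranking.

To attain the optimal constants when $\gamma=0$, we locate the arms at constant confidence and spend almost the whole budget on one test. The following variant has a parameter $\theta\in(0,1/10]$. It uses $h=\alpha/K$, $g=(1-2\theta)h$, $g'=(1-2\theta)g$ and $\Lambda_+=\ln(6/\delta)$.

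*Definition 4.1 (Spread Vector):* For $g>0$, a vector in $\mathbb R^K$ is *$g$-spread* if, for every $n\le K$, any $n$ of its entries sum to at least the sum of the first $n$ terms of
$$g/2,\ g/2,\ 3g/2,\ 3g/2,\ 5g/2,\ 5g/2,\ \dots$$
These are the distances seen from the middle of a gap in a lattice of spacing $g$.

**Algorithm 3: GFAR$^+$**

1. Draw $t$ and run Locate$(t,\theta/4,\theta^2/8)$. If it aborts, or if $\tilde d$ is not $g$-spread, start again.
2. Call arm $i$ *near* if $\tilde d_i\le h/\theta^3$, and *far* otherwise. Set its allowances for sampling error and Laplace noise to
$$(a_i,\ell_i)=\begin{cases}((1-2\theta)\tilde d_i,\ \theta\tilde d_i)&\text{if $i$ is near},\\(\theta\tilde d_i,\ (1-2\theta)\tilde d_i)&\text{if $i$ is far}.\end{cases}$$
3. Let $v_i=(a_i+g'/2)^2-g'^2/2$, and let $j(i)$ be the last level at which Locate pulled $i$. Set $\hat\beta_i\leftarrow\mathrm{Est}(i,n_i')$, where
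$$n_i'=n_{j(i)}+\Big\lceil\frac{\Lambda_+}{2v_i}+\frac{\Lambda_+}{\epsilon\ell_i}\Big\rceil .$$
4. If $|\hat\beta_i-\tilde\beta_i|\le\theta\tilde d_i$ for all $i$, output the cell ranking. Otherwise start again.

We call Steps 2–4 the *test*.

## V. Algorithm Analysis

We first show that a random grid is often as far from the arms as it could be if they were equally spaced. We then bound the costs of both algorithms and prove privacy.

### A. Adaptive Ranking Analysis

*Lemma 5.1:* Let $d$ be $g$-spread.

(a) Every entry is at least $g/2$, and the $n$-th smallest is at least $ng/4$. In particular, at most $4x/g$ entries are at most $x$.

(b) If $f\ge0$ is differentiable, convex and non-increasing on $[1/2,\infty)$, then $\sum_if(d_i/g)\le2\sum_{n=1}^Kf(n-\frac12)$.

*Proof.* The first $n$ terms in Definition 4.1 sum to $g(\lceil n/2\rceil^2+\lfloor n/2\rfloor^2)/2\ge gn^2/4$, which gives (a).

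For (b), let $x_1\le\dots\le x_K$ be the values $d_i/g$, and let $y=(\frac12,\frac12,\frac32,\frac32,\dots)$. Convexity gives $f(y_n)-f(x_n)\ge|f'(x_n)|(x_n-y_n)$. The weights $|f'(x_n)|$ are non-increasing, and the partial sums of $x_n-y_n$ are non-negative. Summation by parts gives $\sum_{n\le K}f(x_n)\le\sum_{n\le K}f(y_n)$. □

*Lemma 5.2:* For any $\beta_1,\dots,\beta_K$ and any $0<g<\alpha/K$, the vector $d$ is $g$-spread with probability at least $1-Kg/\alpha$ over the uniform shift $t$.

*Proof.* Let $P$ be the multiset $\{\beta_i+k\alpha:i\le K,\ k\in\mathbb Z\}$. Let $\Phi$ be a convex piecewise linear function whose slope increases by one at each point of $P$, counted with multiplicity. Then $\Phi'(x+\alpha)=\Phi'(x)+K$ off $P$, and $\Phi(x)=Kx^2/(2\alpha)+O(1+|x|)$.

Let $\Gamma$ be the set of $t\notin P$ such that
$$\Phi(t+s)-\Phi(t)-s\Phi'(t)\le\frac{s^2}{2g}\quad\text{for all }s\in\mathbb R. \tag{3}$$
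This set is $\alpha$-periodic and relatively closed in $\mathbb R\setminus P$.

We first bound its measure. Since $1/g>K/\alpha$, for each $c\in\mathbb R$ the function $(x-c)^2/(2g)-\Phi(x)$ has a global minimizer $t$. Its derivative jumps downward at points of $P$, so $t\notin P$. Stationarity gives $c=t-g\Phi'(t)$, and global minimality is then exactly (3). Hence the map $\tau(t)=t-g\Phi'(t)$ sends $\Gamma$ onto $\mathbb R$.

We have $\tau(t+\alpha)=\tau(t)+\alpha-Kg$. So the translates of $\tau(\Gamma\cap[0,\alpha))$ by multiples of $\alpha-Kg$ cover $\mathbb R$, and this set has measure at least $\alpha-Kg$. On each of the finitely many intervals of $[0,\alpha)\setminus P$, the map $\tau$ is a translation. Therefore $\Gamma\cap[0,\alpha)$ also has measure at least $\alpha-Kg$.

Now let $t\in\Gamma$. For $s>0$, the left side of (3) equals $\sum_{p\in P,\,p>t}(s-(p-t))_+$. Taking $s=ng$ shows that any $n$ points of $P$ to the right of $t$ have total distance at least $n^2g/2$ from $t$. The same holds on the left.

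The $d_i$ are the distances from $t$ to distinct members of $P$. If $n$ of them include $k$ on the right, their sum is at least $g(k^2+(n-k)^2)/2$. This is smallest when $k=\lceil n/2\rceil$, so $d$ is $g$-spread. □

Call a run of Locate *accurate* if every estimate made at each level $j$ is within $\xi w_j$ of its mean.

*Lemma 5.3:* For every $t$, the following hold.

(a) Locate is accurate with probability at least $1-\rho$, and it always costs $O(\xi^{-2}\Psi(\rho))$.

(b) An accurate run does not abort if $d$ is $\alpha/(2K)$-spread.

(c) An accurate run that does not abort returns a valid ranking. If $m=K$, it satisfies $|\tilde\beta_i-\beta_i|\le\xi w_{j(i)}<2\xi\tilde d_i$ for all $i$.

*Proof.* (a) At level $j$, Hoeffding's inequality shows that the sampling error exceeds $\xi w_j/2$ with probability at most $2e^{-\lambda_j}$. The Laplace noise does so with probability at most $e^{-\lambda_j}$. At most $k_j$ arms are estimated, and $\sum_j3k_je^{-\lambda_j}\le\rho$.

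The cost is at most
$$\sum_{j\le J}k_jn_j=O\Big(\frac{K}{\xi^2\alpha^2}\sum_{j\le J}2^j\lambda_j+\frac{K}{\xi\alpha\epsilon}\sum_{j\le J}\lambda_j\Big).$$
Since $\lambda_j\le\ln(12K/(m\rho))+2(J-j)$, the two sums are $O(m\ln(K/(m\rho)))$ and $O(\ln(2m)\ln(K/\rho))$.

(b) Every $i\in S_{j+1}$ has $d_i\le w_{j+1}+\xi w_j\le2w_{j+1}$. By Lemma 5.1(a), there are at most $16Kw_{j+1}/\alpha=k_{j+1}$ such arms.

(c) An arm in $S_j\setminus S_{j+1}$ has error at most $\xi w_j<2\xi\tilde d_i\le\tilde d_i$, so its mean lies in its assigned cell. If $m=K$, then $k_{J+1}<1$ and $S_{J+1}$ is empty. Otherwise $m=\alpha/\gamma$, and the arms in $S_{J+1}$ have error at most $w_J<\gamma/2$. Every mean is thus within $\gamma/2$ of its assigned cell, so no pair is violated. □

*Theorem 5.1:* GFAR is $\delta$-correct, and its expected cost is $O(\Psi(\delta))$ on every instance.

*Proof.* The attempts are i.i.d. By Lemma 5.2 with $g=\alpha/(2K)$ and Lemma 5.3, each attempt produces an output with probability at least $\frac12(1-\delta/3)\ge\frac13$. So there are at most three attempts in expectation. Each costs $O(\Psi(\delta))$ and produces an invalid output with probability at most $\delta/3$. □

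*Theorem 5.2:* Let $\gamma=0$. GFAR$^+$ is $\delta$-correct. If $K$ and $1/\delta$ exceed a constant depending only on $\theta$, its expected cost on every instance is at most
$$(1+O(\theta))A+O_\theta\big(K\ln^2K/(\alpha\epsilon)\big).$$

*Proof.* Here $\xi=\theta/4$ and $\rho=\theta^2/8$.

*Number of attempts.* Let $p$ be the probability that an attempt reaches the test, and $q$ the probability that it produces an output. With probability at least $\theta$, the vector $d$ is $(1-\theta)h$-spread. An accurate run then does not abort and has $d_i\le(1+\theta/2)\tilde d_i$, so $\tilde d$ is $g$-spread. Hence $p\ge\theta(1-\rho)$.

Because $n_i'\ge n_{j(i)}$, the union bound in Lemma 5.3(a) also applies to the test. It gives $|\hat\beta_i-\beta_i|\le\xi w_{j(i)}<\theta\tilde d_i/2$ for all $i$, except with probability $\rho$. If this holds and Locate was accurate, the test passes.

Thus $q\ge p-2\rho\ge\theta/2$. The expected number of attempts is at most $2/\theta$, and the expected number of tests is $p/q\le1+\theta$.

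*Correctness.* In every test, $a_i\ge g'/2$ for all $i$. Therefore $v_i\ge a_i^2$ and
$$(a_i+a_j)^2-v_i-v_j=2(a_i-g'/2)(a_j-g'/2)\ge0. \tag{4}$$

Condition on reaching the test with an invalid ranking, and fix one violated pair $(i,j)$. In case (a) of Definition 3.1, we have $\tilde\beta_j-\tilde\beta_i\le\alpha-\tilde d_i-\tilde d_j$. In case (b), we have $\tilde\beta_i-\tilde\beta_j\ge\tilde d_i+\tilde d_j$. In both cases,
$$(\tilde\beta_i-\beta_i)-(\tilde\beta_j-\beta_j)>\tilde d_i+\tilde d_j.$$
Passing the test therefore requires
$$(\hat\beta_i-\beta_i)-(\hat\beta_j-\beta_j)>(1-\theta)(\tilde d_i+\tilde d_j)=a_i+a_j+\ell_i+\ell_j .$$

Each Laplace term exceeds its allowance with probability at most $e^{-\Lambda_+}$. By Hoeffding's inequality and (4), the difference of the sampling errors exceeds $a_i+a_j$ with probability at most
$$\exp\Big(-\frac{2(a_i+a_j)^2}{1/n_i'+1/n_j'}\Big)\le e^{-\Lambda_+}.$$
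The total error probability is at most $(1+\theta)\cdot3e^{-\Lambda_+}\le\delta$.

*Cost.* Apply Lemma 5.1(b) to $f(x)=1/((x+\frac12)^2-\frac12)$ and to $f(x)=1/x$. This gives
$$\sum_{\text{near}}\frac1{v_i}\le\frac{2c^*}{g'^2},\qquad\sum_{\text{far}}\frac1{\ell_i}\le\frac{2\ln K+O(1)}{g'}.$$
Lemma 5.1(a) gives
$$\sum_{\text{far}}\frac1{v_i}\le\frac1{\theta^2}\sum_{n\ge1}\max\Big\{\frac h{\theta^3},\frac{ng}4\Big\}^{-2}=O\Big(\frac\theta{h^2}\Big),\qquad\sum_{\text{near}}\frac1{\ell_i}=O_\theta\Big(\frac1h\Big).$$
All remaining pulls cost $O_\theta(\Psi(\rho))$ in expectation. The expected total is at most
$$(1+O(\theta))\Lambda_+\Big(\frac{c^*}{h^2}+\frac{2\ln K+O_\theta(1)}{\epsilon h}\Big)+O_\theta\Big(\frac1{h^2}+\frac{\ln^2K}{\epsilon h}\Big),$$
which proves the claim for large $K$ and $1/\delta$. □

### B. Privacy Preserving

*Theorem 5.3:* Every algorithm that accesses rewards only through $\mathrm{Est}$ is fully private. In particular, GFAR and GFAR$^+$ are fully private.

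*Proof.* Fix the platform's randomness and a finite transcript. The transcript determines which entries enter each call of $\mathrm{Est}$, and these sets are disjoint. Its density is a product of Laplace densities. Changing one entry moves the center of at most one factor, by at most $1/n$, where that factor has scale $1/(\epsilon n)$. The density therefore changes by a factor of at most $e^\epsilon$. □

## VI. Lower Bounds

All hard instances are Bernoulli. We fix a $\delta$-correct algorithm with finite worst-case expected cost. Its *history* consists of its internal randomness, its pulls and the raw rewards. Under a product prior, the posterior given the history is again a product. Auxiliary symbols are local to each proof.

We use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for the Bernoulli divergence. We also use the following consequence of [19, Lemma 1]. If $\beta$ and $\beta'$ differ only in arm $i$ and no output is correct for both, then
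$$\mathbb E_\beta[N_i]\,\mathrm{kl}(\beta_i,\beta_i')\ge\ln\frac1{2.4\delta}. \tag{5}$$

### A. The Optimal Order

*Lemma 6.1:* For $K\ge12$, even without privacy, $T^*=\Omega\big(\frac{Km}{\alpha^2}\ln\frac K{m\delta}\big)$.

*Proof.* Let $M=\lceil m/8\rceil$, $W=3\alpha/M>\gamma$ and $k=\lceil K/(2M)\rceil$. Use the following prior.

- For $s=0,\dots,M$, *marker* $s$ is an arm of mean $\frac12+sW$.
- For $s=0,\dots,M-1$, *group* $s$ has $k$ arms. Each independently has mean $\frac12+(s-1)W$ or $\frac12+(s+2)W$, with equal probability.

This uses at most $K$ arms, and any others have mean $\frac12$. All means lie in $[\frac14,\frac34]$.

A valid output separates markers $0$ and $M$. Let $s$ be the first index for which markers $s$ and $s+1$ are in different classes. Then marker $s+1$ comes earlier. A high arm of group $s$ cannot come later than marker $s+1$, and a low one cannot come earlier than marker $s$. Thus each output is valid for at most one assignment of means to a group that the output determines.

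For an arm in a group, let $p_i\le\frac12$ be the smaller of its two posterior probabilities. With probability at least $\frac12$, the posterior error probability is at most $2\delta$. Some group then has $\prod_i(1-p_i)\ge1-2\delta$, and hence $\sum_ip_i\le3\delta$.

Let $Z_i$ be the log-likelihood ratio of arm $i$'s true mean against its other possible mean. Wald's identity gives $\mathbb EZ_i\le48W^2\,\mathbb EN_i$. Given the history, $Z_i$ has mean $\psi(p_i)$, where $\psi(p)=(1-2p)\ln\frac{1-p}p$ is non-negative, convex and decreasing on $(0,\frac12]$. Jensen's inequality within the group above gives
$$48W^2\,\mathbb EN\ge\tfrac12k\,\psi(3\delta/k)\ge\tfrac14k\ln(k/\delta).$$
Finally, $k/W^2\ge Km/(144\alpha^2)$ and $k\ge4K/(9m)$. □

The next lemma does not require the numbers of pulls to be private.

*Lemma 6.2:* Suppose the algorithm is output-private, and $\beta'$ is obtained from $\beta$ by lowering $\beta_i$ from $y$ to $x$. Let $B$ be the event that $N_i\le n$ and the first $\lfloor n\rfloor$ entries of $\sigma_i$ contain at most $s$ ones. For every set $O$ of outputs,
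$$\mathbb P_{\beta'}(O)\ge e^{-\epsilon s(y-x)/y}\,\mathbb P_\beta(O\cap B).$$
The symmetric statement, with zeros in place of ones, holds for raising a mean.

*Proof.* Draw $\sigma$ from $\beta$. Form $\sigma''$ by redrawing the entries of $\sigma_i$ beyond position $n$ with mean $x$. Form $\sigma'$ from $\sigma''$ by flipping each one among the first $\lfloor n\rfloor$ entries of that sequence, independently with probability $(y-x)/y$. Then $\sigma'$ has the law of $\beta'$.

If $F$ entries were flipped, privacy gives
$$\mathbb P(O\mid\sigma')\ge e^{-\epsilon F}\,\mathbb P(O\mid\sigma'')\ge e^{-\epsilon F}\,\mathbb P(O,\,N_i\le n\mid\sigma).$$
When there are at most $s$ ones, Jensen's inequality gives $\mathbb E[e^{-\epsilon F}\mid\sigma]\ge e^{-\epsilon s(y-x)/y}$. Taking expectations proves the lemma. □

*Lemma 6.3:* For $K$ above an absolute constant, $T^*=\Omega\big(\frac K{\alpha\epsilon}\ln(2m)\ln\frac K\delta\big)$.

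*Proof.* Draw the means independently and uniformly from $I=[\frac12,\frac12+10\alpha]$. For an output $o$ and an arm $i$ outside its last class, let
$$b_i=\max\{\beta_j:j\text{ is in a later class than }i\}-\gamma.$$
Call $i$ *$D$-exposed* if $o$ is valid, $0<\beta_i-b_i\le D$, and $2b_i-\beta_i\in I$. We claim that for all $n,D>0$,
$$\sum_i\mathbb P(i\text{ is $D$-exposed},\ N_i\le n)\le2\delta e^{4\epsilon nD}. \tag{6}$$

Fix $i$, $o$ and the other means, and reflect $\beta_i$ to $2b_i-\beta_i$. This map preserves Lebesgue measure. By Lemma 6.2 with $s=n$, the probability of $o$ after reflection is at least $e^{-4\epsilon nD}\,\mathbb P_\beta(o,N_i\le n)$. After reflection, $o$ is invalid and every violated pair contains $i$. For a given instance and invalid output, at most two arms lie in every violated pair. Integrating over the means and summing over $i$ and $o$ proves (6).

The Dvoretzky–Kiefer–Wolfowitz inequality [20] bounds by $2e^{-2Kx^2}$ the probability that the empirical distribution function deviates anywhere by more than $x$. Take $x=K^{-1/3}/40$. For large $K$, with probability at least $\frac12$, the output is valid and every subinterval of $I$ of length $l\ge\alpha K^{-1/3}$ contains at least $Kl/(20\alpha)$ means.

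On this event, choose an arm with mean in $[\frac12+3\alpha,\frac12+3.5\alpha]$. Let $b$ be the largest mean in its class and all later classes. Then $b\in[\frac12+3\alpha,\frac12+5.5\alpha]$, and every arm with $\beta_i>b$ has $b_i\ge b-\gamma$.

Consider the $\Omega(\ln(2m))$ scales $D=2\alpha/2^j$, where $j$ is an integer with $1\le2^j\le\min\{m,K^{1/3}/2\}$. They satisfy $2\gamma\le D\le2\alpha$, and the shells $(b+D/4,b+D/2]$ are disjoint. An arm in such a shell has $\beta_i-b_i\le D$ and $2b_i-\beta_i\ge b-3\alpha\ge\frac12$, so it is almost surely $D$-exposed. The shell contains at least $k_D=KD/(80\alpha)\ge K^{2/3}/20$ arms.

Take $n_D=\ln(k_D/(8\delta))/(4\epsilon D)$, so that the right side of (6) equals $k_D/4$. The expected number of shell arms with $N_i>n_D$ is at least $k_D/2-k_D/4$. Each scale therefore contributes at least $k_Dn_D/4=\Omega(K\ln(K/\delta)/(\alpha\epsilon))$ to $\mathbb EN$. □

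*Theorem 6.1:* $T^*=\Theta(\Psi(\delta))$, with absolute constants.

*Proof.* Theorems 5.1 and 5.3 give the upper bound. Lemmas 6.1 and 6.3 give the lower bound for large $K$.

For bounded $K$, we have $\Psi(\delta)=\Theta((\alpha^{-2}+(\alpha\epsilon)^{-1})\ln(1/\delta))$. Consider the two instances with $\beta_1=\frac12\pm3\alpha$ and all other means $\frac12$. No output is valid for both, so (5) gives the first term. Lemma 6.2 with $n=s=2\,\mathbb EN$ gives $\delta\ge e^{-12\epsilon\alpha n}(\frac12-\delta)$, which gives the second. □

*Remark (no trusted aggregation).* Let $\epsilon\le1$ and $\kappa=\tanh(\epsilon/2)$. A worker with score $x$ can report a bit of mean $(1-\kappa)/2+\kappa x$, which is $\epsilon$-locally private. Running GFAR on these bits without further noise, with parameters $\kappa\alpha$ and $\kappa\gamma$, costs $O\big(\frac{Km}{\alpha^2\epsilon^2}\ln\frac K{m\delta}\big)$.

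This is optimal among protocols with one locally private report per worker. By [21, Theorem 1], two input laws at total variation distance $v$ yield reports with divergence at most $4(e^\epsilon-1)^2v^2$. The proof of Lemma 6.1 therefore applies to the history of reports, with $48W^2$ replaced by $O(\epsilon^2W^2)$.

### B. The Optimal Constants

*Theorem 6.2:* Let $\gamma=0$ and $\theta\in(0,1/10]$. If $K$, $1/\alpha$ and $1/\delta$ exceed a constant depending only on $\theta$, then for every $\epsilon$,
$$T^*\ge(1-O(\theta))A-8K\ln^2K/(\alpha\epsilon).$$
The bound holds on an instance with equally spaced means.

*Proof.* Let $\Lambda=\ln(1/\delta)$, and fix $M$ with $\sum_{a\le M}1/(a^2-\frac12)\ge c^*-\theta$. Terms $o(1)$ vanish as $K$, $1/\alpha$ and $1/\delta$ grow at arbitrary relative speeds. Implied constants may depend on $\theta$, except in $O(\theta)$.

Let $H=\lceil\theta K\rceil$, $h=\alpha/(K-2H)$ and $\beta_i=\frac12+ih$, and write $\mathbb P_0$ for this instance. A valid output separates arms $H$ and $K-H+1$. Hence it has a *cut* $v\in[H,K-H]$, meaning that all arms above $v$ are in earlier classes than all other arms. Take the least such $v$. We count separately the pulls of the $2M$ arms nearest the cut and those of the other arms.

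**Step 1: the nearest arms.** We claim that if $\mathbb E_0N=O(\Lambda/h^2)$, then with probability $1-o(1)$ these arms receive at least $(1-o(1))(c^*-\theta)\Lambda/h^2$ pulls.

Let $\pi$ be the prior that independently displaces each mean, with probability $q=\Lambda^{-2}$, by a uniform amount $u\in[-2Mh,2Mh]$. Let $L_i(u)$ be the likelihood ratio of arm $i$'s rewards under $\beta_i+u$ against $\beta_i$. Put $\bar L_i=1-q+q\,\mathrm{avg}_uL_i(u)$.

The history has density $\prod_i\bar L_i$ under $\mathbb P_\pi$ relative to $\mathbb P_0$. Concavity of the logarithm and Wald's identity give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pi)\le-q\sum_i\mathrm{avg}_u\,\mathbb E_0\ln L_i(u)=O(qh^2\,\mathbb E_0N)=o(1).$$
Let $\mathrm{err}$ be the $\pi$-posterior probability that the output is invalid. Since $\mathbb E_\pi\mathrm{err}\le\delta$, the inequalities of Markov and Pinsker give $\mathrm{err}\le\Lambda\delta$ with $\mathbb P_0$-probability $1-o(1)$.

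Let $X_i$ be the sum of arm $i$'s observed rewards minus $N_i\beta_i$. Then $\sum_i\mathbb E_0X_i^2\le\mathbb E_0N/4$, so all $|X_i|\le\Lambda^{2/3}/h$ with probability $1-o(1)$. In that case, uniformly in $i$ and $u$,
$$\ln L_i(u)=-N_i\,\mathrm{kl}(\beta_i,\beta_i+u)+O(|uX_i|)=-(2+o(1))N_iu^2+O(\Lambda^{2/3}).$$
In particular $\bar L_i\le e^{O(\Lambda^{2/3})}$. The posterior density of a displacement $u$ is therefore at least
$$\frac q{4Mh}\exp\big(-(2+o(1))N_iu^2-O(\Lambda^{2/3})\big). \tag{7}$$

Fix a history with these properties and with cut $v$. We may assume that each of the $2M$ arms has at most $3\Lambda/h^2$ pulls, since otherwise the claim holds.

For $1\le a,a'\le M$, let $i=v+a$, $j=v+1-a'$ and $\Delta=(a+a'-1)h$. Choose $u_i,u_j\ge0$ with sum $\Delta$ to minimize $N_iu_i^2+N_ju_j^2$. The minimum is $\Delta^2/(1/N_i+1/N_j)$, read as zero if either count is zero.

The output is invalid if arm $i$ moves down by an amount in $(u_i,u_i+h/\Lambda]$ and arm $j$ moves up by an amount in $(u_j,u_j+h/\Lambda]$. The extra $h/\Lambda$ changes the exponent in (7) by $O(1)$. Hence
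$$\Lambda\delta\ge\mathrm{err}\ge\Big(\frac q{4M\Lambda}\Big)^2\exp\Big(-\frac{(2+o(1))\Delta^2}{1/N_i+1/N_j}-O(\Lambda^{2/3})\Big).$$
It follows that $1/N_i+1/N_j\le\Delta^2/\Lambda'$, where $\Lambda'=(1-o(1))\Lambda/2$.

Put $x_a=\Lambda'/(h^2N_{v+a})$ and $y_a=\Lambda'/(h^2N_{v+1-a})$. Then $x_a+y_1\le a^2$ and $y_a+x_1\le a^2$, so
$$\sum_{a\le M}\Big(\frac1{x_a}+\frac1{y_a}\Big)\ge\varphi(x_1)+\varphi(y_1),\qquad\varphi(z)=\frac1z+\sum_{a=2}^M\frac1{a^2-z}.$$
The function $\varphi$ is convex on $(0,1)$ and decreasing on $(0,\frac12]$, and $x_1+y_1\le1$. The right side is thus at least $2\varphi(\frac12)\ge2(c^*-\theta)$. Multiplying by $\Lambda'/h^2$ proves the claim.

**Step 2: the other arms.** Suppose $\epsilon\le\alpha/\sqrt K$ and $\Lambda\ge4\ln K$. For $M<a\le H$, put
$$n_a=\frac{\Lambda-3\ln K}{(1+\theta)\epsilon(a+1)h}\ge\sqrt K .$$
Let $E$ be the event that, for every arm $i$ and every $n\ge\sqrt K$, the first $\lfloor n\rfloor$ entries of $\sigma_i$ contain at most $(1+\theta)\beta_in$ ones and at most $(1+\theta)(1-\beta_i)n$ zeros. Hoeffding's inequality and a union bound give $\mathbb P_0(E)=1-o(1)$.

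Lowering arm $v+a$ by $(a+1)h$ makes every output with cut $v$ invalid. For fixed $v$ and $a$, Lemma 6.2 gives
$$\mathbb P_0(\text{cut }v,\ N_{v+a}\le n_a,\ E)\le\delta e^{\Lambda-3\ln K}=K^{-3}.$$
The same holds for raising arm $v+1-a$. By a union bound over at most $K^2$ cases, with probability $1-o(1)$ these arms receive at least
$$2\sum_{M<a\le H}n_a=\frac{(2-o(1))(\Lambda-3\ln K)\ln K}{(1+\theta)\epsilon h}$$
pulls.

**Step 3: adding the bounds.** Write $A=A_1+A_2$ for the two terms of (2), and note that $1/h=(1-O(\theta))K/\alpha$. We may assume $\mathbb E_0N\le A$.

If $A_2\le A_1/\theta$, Step 1 applies. Otherwise $A_1\le\theta A$. In both cases the nearest arms contribute at least $A_1-O(\theta)A$ in expectation.

If Step 2 does not apply, then either $A_2=o(A_1)$ or $A_2\le8K\ln^2K/(\alpha\epsilon)$. So in every case the other arms contribute at least $A_2-O(\theta)A-8K\ln^2K/(\alpha\epsilon)$. The two sets of arms are disjoint, so their contributions add. □

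### C. Prescribed Boundaries

In the $\alpha$-ranking of [1, Definition 3.1], the first class consists of exactly the arms within $\alpha$ of the best one. Such a ranking is valid in our sense with $\gamma=0$, but it is more expensive to find.

*Proposition 6.1:* Let $K\ge4$. Finding the $\alpha$-ranking of [1] with error probability $\delta$ has infinite worst-case expected cost. If the algorithm may instead announce any $\alpha'\in[\alpha/2,\alpha]$ together with the $\alpha'$-ranking, the cost is $\Omega(K^3\ln(1/\delta)/\alpha^2)$.

*Proof.* Let $M=\lfloor K/2\rfloor$ and $h=\alpha/M$. Give $M$ arms the means $\frac12+ih$ for $0\le i<M$, and give the other $K-M$ arms the mean $\frac12+\alpha$.

For every $\alpha'\in[\alpha/2,\alpha]$, raising one top arm by $h$ expels some arm from the first class. By (5), each top arm needs $\Omega(\ln(1/\delta)/h^2)$ expected pulls. If $\alpha'=\alpha$ is prescribed, an arbitrarily small raise expels the arm of mean $\frac12$, and the resulting bound is arbitrarily large. □

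## VII. Rounds of Interaction

An $r$-round algorithm fixes all pulls of a round before seeing any of their rewards. Let $T_r^*$ be the minimax expected cost of such algorithms for $\gamma=0$, $\delta=1/100$ and a given $\epsilon\in[\alpha,\infty]$.

*Theorem 7.1:* For $K$ above an absolute constant and $1\le r\le\log_2\log_2K$,
$$\Omega\Big(\frac{K^{2+1/(2^r-1)}}{\alpha^2\ln^5K}\Big)\le T_r^*\le O\Big(\frac{K^{2+1/(2^r-1)}\ln^6K}{\alpha^2}\Big).$$

*Proof of the upper bound.* Put
$$R=K^{1/(1-2^{-r})},\quad q_j=\lfloor R^{2^{-j}}\rfloor+1,\quad Q_j=q_1\cdots q_j,\quad w_j=\frac{\alpha}{4^jQ_j}.$$
Work on the circle $\mathbb R/\alpha\mathbb Z$. Let $I_0$ be the whole circle, and let $S_0$ contain all arms.

In round $j$, use $\mathrm{Est}$ to estimate each arm of $S_{j-1}$ within $w_j$, with failure probability $\delta/(Kr)$. Since $\epsilon\ge w_j$, this takes $O(w_j^{-2}\ln K)$ pulls per arm. Split $I_{j-1}$ into $q_j$ half-open arcs of length $4w_j$, and choose one containing the fewest of these estimates. Let $S_j$ be the arms whose estimates it contains, and let $I_j$ be its middle part of length $w_j$.

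Then $|S_j|\le K/Q_j$, so $S_r$ is empty. Choose any $t\in I_r$. An arm dropped in round $j$ has its estimate at distance at least $1.5w_j$ from $t+\alpha\mathbb Z$. The cell ranking of the last estimates is therefore valid with probability at least $1-\delta$.

Since $Q_{j-1}q_j^2\le2^{j+1}R$, round $j$ costs $O(32^jKR\ln K/\alpha^2)$. Finally, $32^r\le(\log_2K)^5$. □

*Proof of the lower bound.* Draw the means independently and uniformly from $[\frac12,\frac12+4\alpha]$. Let $G$ be a set of $K$ equally spaced points spanning $[\frac12+\alpha,\frac12+3\alpha]$. Put
$$R=\Big(\frac K{1080\ln^2K}\Big)^{1/(1-2^{-r})},\qquad u_j=\alpha R^{-(1-2^{-j})},\qquad n=\frac{KR}{144r\alpha^2}.$$
We show that an $r$-round algorithm with at most $n$ pulls succeeds with probability $o(1)$. This suffices, because an algorithm of expected cost at most $n/2$, stopped before it exceeds $n$ pulls, still succeeds with probability at least $\frac12-\delta$.

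*Posterior smoothness.* Consider an arm with at most $1/(9u^2)$ pulls, where $u\le\alpha$. Its posterior density $p$ satisfies $(\ln p)''\ge-1/u^2$. For $t\in G$ and $a=(\ln p)'(t)$, this gives
$$p(t+x)\ge p(t)e^{ax-1/2}\quad\text{for }|x|\le u. \tag{8}$$
Integrate (8) first over $|x|\le u$, and then over $u/2\le|x|\le u$ on the side where $ax\ge0$. We obtain
$$p(t)\le1/u,\qquad p(t)\le(4/u)e^{-|a|u/2}. \tag{9}$$

*Every location stays crowded.* Call an arm *light after round $j$* if, for each $l\le j$, it had at most $1/(9u_l^2)$ pulls in total after round $l$. Let $F_j(t)$ be the sum of the posterior densities at $t$ of these arms, so $F_0(t)=K/(4\alpha)$. We claim that with probability $1-o(1)$,
$$F_j(t)\ge\frac K{4\alpha}\Big(1-\frac j{2r}\Big)\quad\text{for all }j\le r\text{ and }t\in G. \tag{10}$$

Suppose (10) holds for $j-1$. Condition on the past and on the allocation of round $j$. At most $9nu_j^2$ arms cease to be light. By (9), they contribute at most $9nu_j^2/u_{j-1}=K/(16r\alpha)$ to $F_{j-1}(t)$.

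The new densities at $t$ of the remaining light arms are independent and lie in $[0,1/u_j]$. Their conditional means are their old values, whose sum $\mu$ is at least $K/(8\alpha)$. The Chernoff bound gives $F_j(t)\ge(1-\frac1{4r})\mu$, except with probability $\exp(-\mu u_j/(32r^2))\le K^{-3}$. This is the inductive step, and a union bound proves (10).

*No cut is reliable.* Assume (10), fix $t\in G$, and let $s=u_r/(4\ln K)=270\alpha\ln K/K$. By (9), light arms with $|a|>1/s$ contribute at most $4/(u_rK)\le1/\alpha$ to $F_r(t)$. The other light arms therefore contribute at least $K/(10\alpha)$. By (8), each of them has posterior mass at least $p(t)s/9$ above $t+s/2$, and as much below $t-s/2$.

Consequently, for any fixed set $U$, the posterior probability that all arms in $U$ have mean at least $t-s/2$ and all others have mean at most $t+s/2$ is at most $\exp(-Ks/(90\alpha))=K^{-3}$.

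With prior probability $1-o(1)$, there are means in both $[\frac12+\alpha,\frac12+1.4\alpha]$ and $[\frac12+2.6\alpha,\frac12+3\alpha]$. A valid output separates these two arms. The spacing of $G$ is below $s/2$, so the event just bounded must then occur for some $t\in G$ and some initial union $U$ of output classes. There are at most $K^2$ such pairs, and the success probability is $o(1)$. □

In particular, cost $K^2(\ln K)^{O(1)}/\alpha^2$ requires $2^r=\Omega(\ln K/\ln\ln K)$, and it is attained with $r=\lfloor\log_2\log_2K\rfloor$.

## VIII. Conclusion

We showed that range-based ranking can be exact without any assumption on the gaps, provided the algorithm places the class boundaries. The optimal cost is given by (1) at every tolerance and privacy budget. For exact ranking, the optimal coefficients of $\ln(1/\delta)$ are given by (2) and are attained on equally spaced qualities. Adaptivity reduces the worst-case cost from cubic to quadratic in $K$. The constant of the remaining $K\ln^2K/(\alpha\epsilon)$ term and the logarithmic factors in Theorem 7.1 are left open.
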